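# Dimension-free comparison inequalities for projection correlation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The squared projection covariance averages Hoeffding's coefficient over one-dimensional projections. It can vanish under dependence, whereas the corresponding average $R$ of the Blum–Kiefer–Rosenblatt coefficient cannot. We show that a condition on one marginal distribution makes the two quantities comparable for every joint distribution. If one vector satisfies a small-ball condition of order $m\ge5/2$ and has a moment of some positive order, the squared projection covariance is at least $R^{1+5/(m-2)}$, up to logarithmic factors and constants determined by these conditions. The dimensions do not otherwise enter, and the order $1/m$ in the exponent is optimal. If one vector is isotropic log-concave or spherical Cauchy in dimension $p\ge3$, and $R\ge e^{-p}$, only a logarithmic factor is lost, and $1/R$ observations suffice for the permutation test, up to such a factor. We also treat two $p$-dimensional vectors that each have independent, nondegenerate coordinates with bounded moments of all orders. Their squared projection and distance correlations agree up to constant factors and an additive error of any prescribed polynomial order in $1/p$, whatever the dependence between them.

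*Some key words:* Blum–Kiefer–Rosenblatt coefficient; Distance correlation; Hoeffding's coefficient; Projection correlation.

## 1. INTRODUCTION

Consider the problem of deciding from a random sample whether $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ are independent. Zhu et al. (2017) applied the coefficient of Hoeffding (1948) to every pair of one-dimensional projections and averaged the results. They argued that the resulting projection correlation vanishes only under independence. Their simulations suggested that it copes with heavy tails and large dimensions better than the distance correlation of Székely et al. (2007). One question lies behind both statements: how small can the projection correlation be when $X$ and $Y$ are appreciably dependent?

The difficulty is that Hoeffding's coefficient evaluates the departure from independence only where the joint distribution has mass. Yanagimoto (1970) found a dependent pair with continuous margins for which it is zero. The coefficient of Blum et al. (1961), taken here with the product of the margins as integrating measure, has no such defect. Kim et al. (2020) noted that projection correlation need not characterize independence, and gave a projection-averaged version of the latter coefficient. Shi et al. (2022, Theorem 2.1) showed that projection covariance does characterize independence among absolutely continuous joint distributions, but that result gives no lower bound. For scalar variables, Grünewald & Huang (2026) and Bergsma & Dassios (2026) bounded the sign covariance below by coefficients of Blum–Kiefer–Rosenblatt type. Yanagimoto's example rules out such a bound for Hoeffding's coefficient.

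The power of projection-based tests has been studied by Xu & Zhu (2022) and Zhang & Zhu (2024). In high dimensions, distance-based measures are usually analysed by Taylor expansion (Zhu et al., 2020; Gao et al., 2021; Yan & Zhang, 2023), and Kim et al. (2020) matched the leading terms of projection and energy statistics in the two-sample problem. For independence, the leading term involves only covariances, so matching it does not compare two measures under purely nonlinear dependence. We know of no earlier inequality that bounds projection covariance below by a universally consistent measure, uniformly over all joint distributions with given continuous margins.

We prove two such inequalities. Theorem 1 compares projection covariance with its Blum–Kiefer–Rosenblatt counterpart. It requires a small-ball condition and a fractional moment for $X$, and nothing of $Y$ or of the joint distribution. In particular, $Y$ may be scalar or a function of $X$. The exponent tends to one as the order of the small-ball condition grows, so high dimension helps. Theorem 2 shows that it does so at the best possible rate, and Theorem 3 gives a finite-sample power guarantee. Theorem 4 compares projection covariance with distance covariance, to every polynomial order, when both vectors have concentrated norms and nearly orthogonal independent copies.

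The main new tool is Proposition 1, a linear inequality between the two scalar coefficients for piecewise polynomial densities. We combine it with the smoothness of typical projections, using the energy method of Kaufman (1968) and Peres & Schlag (2000). The proof of Theorem 4 refines the approximate normality of typical projections (Diaconis & Freedman, 1984).

## 2. COMPARISON INEQUALITIES

### 2.1. Motivation

Subscripts on $(X,Y)$, $(U,V)$ and $Z$ denote independent copies, except in the notation $(U_0,V_0)$ below. Unless stated otherwise, $C$ is a universal constant whose value may change.

For real random variables $U$ and $V$, put
$$
\Delta(u,v)=\operatorname{cov}\{I(U\le u),I(V\le v)\},\qquad d(U,V)=E\Delta^2(U_1,V_1),\qquad r(U,V)=E\Delta^2(U_1,V_2).
$$
These are the Hoeffding and Blum–Kiefer–Rosenblatt coefficients. Let $g\in\mathbb R^p$ and $h\in\mathbb R^q$ be standard normal vectors, independent of each other and of the data. Compute $d$ and $r$ conditionally on $(g,h)$, and define
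$$
D=E\,d(g^{T}X,h^{T}Y),\qquad R=E\,r(g^{T}X,h^{T}Y).
$$
Both lie in $[0,1/16]$, and neither changes when $X$ or $Y$ is shifted or rescaled. The integral that defines projection covariance in Zhu et al. (2017) is
$$
\{\operatorname{Pcov}(X,Y)\}^2=4\pi^2D,
$$
and we use this definition also when ties are possible. The coefficient $R$ vanishes if and only if $X$ and $Y$ are independent. The following example, of the kind found by Yanagimoto (1970), shows that $D$ behaves differently.

*Example 1.* Let $U_0$ and $\xi$ be independent and uniform on $[0,1]$. Put $V_0=\max(2U_0,\xi)$ if $U_0\le1/2$, and $V_0=\min(2U_0-1,\xi)$ otherwise. Then $V_0$ is uniform. If $v\ge2u$, then $\operatorname{pr}(U_0\le u,V_0\le v)=uv$. If $v\le2u-1$, then $\operatorname{pr}(U_0>u,V_0>v)=(1-u)(1-v)$. These two regions carry the distribution, so the projection covariance is zero. The Pearson correlation is $-1/4$.

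In this example the conditional distribution of $U_0$ has atoms that move with $V_0$ and remain on the zero set of $\Delta$. The next result shows that conditional distributions of limited resolution cannot do this.

PROPOSITION 1. *Let $(U,V)$ have a bounded density $c$ on $[0,N]\times[0,1]$, with $V$ uniform. Suppose that, for every $v$, the function $c(\cdot,v)$ is a polynomial of degree less than $k$ on each interval $(l-1,l)$, $l=1,\ldots,N$. Then each of $d(U,V)$ and $r(U,V)$ is at most $CN^2k^8$ times the other.*

The constant involves no upper or lower bound on the density and no smoothness in $v$. This is what allows us to leave the joint distribution unrestricted.

### 2.2. Comparison with the Blum–Kiefer–Rosenblatt coefficient

Let $m\ge5/2$ and $\kappa\ge1$.

*Condition 1.* For some $a\in\mathbb R^p$ and $b>0$, the vector $Z=(X-a)/b$ satisfies
$$
E\left(\frac{1+\|Z_1\|}{\|Z_1-Z_2\|}\right)^m\le\kappa^m,\qquad E\|Z\|^{1/\kappa}\le2 .
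$$

The first inequality says that two observations are seldom close relative to their size, so $m$ acts as an effective dimension. The second asks only for a moment of small positive order.

THEOREM 1. *Suppose that $X$ satisfies Condition 1. For every $q$, every $Y\in\mathbb R^q$ and every joint distribution with $R>0$,*
$$
D\ \ge\ \frac{R^{\,1+5/(m-2)}}{\{\kappa m\log(1/R)\}^{C}}. \tag{1}
$$
*The same statement holds with $D$ and $R$ interchanged.*

The excess of the exponent over one cannot be of smaller order than $1/m$.

THEOREM 2. *For every $m\ge5/2$ there are constants $\kappa$ and $C_m$, and a sequence of distributions with $p=\lceil m\rceil+1$ and $q=1$, such that Condition 1 holds, $0<R\to0$, and $D\le C_mR^{1+1/(3m)}$.*

Let $\hat D$ be the value of $D$ at the empirical distribution of a sample of size $n\ge2$. Up to the factor $4\pi^2$, this is the integral in Theorem 1 of Zhu et al. (2017). The permutation test of level $\alpha$ rejects independence when at most a fraction $\alpha$ of all permutations of the $Y$ sample give a value at least $\hat D$.

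THEOREM 3. *Suppose that $X$ satisfies Condition 1 and that $X$ and $Y$ are dependent. The Type II error probability of the permutation test is at most*
$$
\frac{\{\kappa m\log(1/R)\}^{C}}{\alpha\,n\,R^{\,1+5/(m-2)}} .
$$

### 2.3. Comparison with the distance covariance

Write $\operatorname{dcov}$ for the distance covariance, and put
$$
\delta(x,x')=\big|\|x\|^2-1\big|+\big|\|x'\|^2-1\big|+|x^{T}x'| .
$$
For many light-tailed vectors, $\delta(X_1,X_2)$ is of order $p^{-1/2}$ after centring and scaling.

THEOREM 4. *Let $K$ be a positive integer and $0<\eta\le1$. Suppose that $E\delta^{16K}(X_1,X_2)$ and $E\delta^{16K}(Y_1,Y_2)$ are at most $\eta^{16K}$. Then, for every joint distribution,*
$$
\operatorname{Pcov}^2(X,Y)\le2\operatorname{dcov}^2(X,Y)+C_K\eta^K,\qquad
\operatorname{dcov}^2(X,Y)\le C_K\{\operatorname{Pcov}^2(X,Y)+\eta^K\},
$$
*where $C_K$ depends only on $K$.*

Because $K$ is arbitrary, the comparison remains informative when the covariances, and any fixed number of higher mixed cumulants, are zero.

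## 3. EXAMPLES

We first verify Condition 1. If a vector $Z$ has a density bounded by $(Cp^{1/2})^p$, then $\operatorname{pr}(\|Z-z\|\le t)\le(Ct)^p$ for all $z$ and $t$. Integration gives
$$
\sup_zE\|Z-z\|^{-m}\le C^mp/(p-m)\le(3C)^m\qquad(1\le m\le p-1/2). \tag{2}
$$

*Example 2.* Let $X$ be log-concave with mean zero and identity covariance matrix; the standard normal distribution is a special case. Its density is at most $C^p$ (Klartag & Lehec, 2025), and $(E\|X\|^m)^{1/m}\le Cmp^{1/2}$ (Borell, 1974). Take $Z=X/p^{1/2}$, condition on $Z_1$ and use (2). Condition 1 then holds with $\kappa=Cm$ for $5/2\le m\le p-1/2$.

*Example 3.* Let $X$ be spherical Cauchy, so that $Z=X/p^{1/2}=W/|\xi|$, where $W\sim N(0,I_p/p)$ and $\xi\sim N(0,1)$ are independent. Given $(\xi_1,\xi_2)$, rotate $(W_1,W_2)$ into independent copies $(W',W'')$ for which $Z_1-Z_2=(\xi_1^{-2}+\xi_2^{-2})^{1/2}W'$. Then
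$$
\frac{1+\|Z_1\|}{\|Z_1-Z_2\|}\le1+\frac{|\xi_1|+\|W''\|}{\|W'\|}.
$$
The three variables on the right are independent, and $E\|Z\|^{1/2}\le C$. By (2), Condition 1 again holds with $\kappa=Cm$ for $5/2\le m\le p-1/2$.

Taking $m=\min\{p-1/2,\log(1/R)\}$ in Theorems 1 and 3 gives the following result.

COROLLARY 1. *Let $X$ be as in Example 2 or 3, with $p\ge3$. For every $Y$ that is not independent of $X$,*
$$
D\ge R^{\,1+10/(2p-5)}/\log^C(1/R).
$$
*If also $R\ge e^{-p}$, then $D\ge R/\log^C(1/R)$, and the permutation test has Type II error probability at most $\log^C(1/R)/(\alpha nR)$.*

No such bound holds for $p=1$, since Example 1 can be transformed to have normal or Cauchy margins.

*Example 4.* Let $p=q$. Suppose that each of $X$ and $Y$ has independent coordinates, with variances at least $c_0>0$ and $j$th absolute moments at most $c_j$ for every $j\ge1$. The dependence between $X$ and $Y$ is arbitrary. Let PC and dc denote the projection and distance correlations.

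COROLLARY 2. *In Example 4, for every positive integer $K$ there is a constant $C'$, depending only on $K$ and the $c_j$, such that*
$$
\mathrm{PC}^2(X,Y)\le C'\{\mathrm{dc}^2(X,Y)+p^{-K}\},\qquad \mathrm{dc}^2(X,Y)\le C'\{\mathrm{PC}^2(X,Y)+p^{-K}\}.
$$

This setting includes scenario (1c) of Zhu et al. (2017), in which the two tests had almost the same power. For dependence of polynomial strength, neither population coefficient gains an unbounded factor over the other as the dimension grows.

The results have some limits. We have not optimized the constant 5 in (1), and do not know whether the logarithmic factor is needed. Corollary 1 leaves the case $p=2$ open. Vectors whose tails concentrate near a few lines, such as those with independent Cauchy coordinates, fail Condition 1 for large $m$. Finally, Theorem 4 compares population coefficients and does not give exact power functions.

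## APPENDIX

### Proofs

We begin with three lemmas. Call a bounded measurable function $w\ge0$ on $[0,1]$ a weight. Its mean is $\bar w=\int w$, and its bridge is $b(v)=\int_0^v(w-\bar w)$. Since $b(0)=b(1)=0$, we have $\int b^2b'=0$. The energy of $w$ therefore has two expressions,
$$
B=\bar w\int b^2=\int b^2w. \tag{A1}
$$

LEMMA A1. *Let $w_1,w_2$ be weights with bridges $b_1,b_2$ and energies $B_1,B_2$. For every $\lambda>0$,*
$$
\left|\int b_2^2\,(w_1-\bar w_1)\right|\le\lambda^2B_1+12B_2/\lambda .
$$

*Proof.* Let $\Psi(x,y)=y^3\arctan(x/y)$, with $\Psi(x,0)=0$. This function is continuously differentiable, and its partial derivatives satisfy
$$
0\le y^2-\Psi_x=\frac{x^2y^2}{x^2+y^2}\le x^2,\qquad
|\Psi_y|=\left|3y^2\arctan(x/y)-\frac{xy^3}{x^2+y^2}\right|\le6y^2 .
$$
Because $\Psi(b_1,b_2)$ vanishes at $0$ and $1$,
$$
\int b_2^2(w_1-\bar w_1)=\int\{b_2^2-\Psi_x(b_1,b_2)\}(w_1-\bar w_1)-\int\Psi_y(b_1,b_2)(w_2-\bar w_2).
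$$
By (A1), the first integral on the right is a difference of two numbers in $[0,B_1]$, and the second is at most $12B_2$ in absolute value. This proves the case $\lambda=1$. For general $\lambda$, replace $w_1$ by $\lambda w_1$, whose energy is $\lambda^3B_1$. ∎

The second lemma is a weighted Markov inequality; see Mastroianni & Totik (2000) for the general theory. We need a constant that is polynomial in the degree of the weight.

LEMMA A2. *Let $Q$ and $w$ be real polynomials of degree at most $k$, with $w\ge0$ on $[0,1]$. Then $\int_0^1Q'^2w\le Ck^8\int_0^1Q^2w$.*

*Proof.* Assume that $Q\ne0$. The polynomial $S=Q'^2w$ has degree less than $3k$. Its Legendre expansion on $[0,1]$ gives $\sup S\le3k(\int S^2)^{1/2}$, and hence $\sup S\le9k^2\int S$. The points of $[0,1]$ within $1/(36k^3)$ of a complex zero of $Q$ have total length at most $1/(18k^2)$, so they carry at most half of $\int S$. At all other points, $|Q'/Q|\le36k^4$. ∎

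For $\sigma>0$, write $|f|_\sigma^2=(2\pi)^{-1}\int|t|^{2\sigma}|\hat f(t)|^2\,dt$, where $\hat f$ is the Fourier transform.

LEMMA A3. *Let $\sigma\ge3/4$ and $k=\lceil\sigma\rceil$. Let $f\ge0$ be integrable, with $|f|_\sigma<\infty$. Divide an interval $A$ into equal pieces of length $\ell$. There is a function $\tilde f\ge0$, polynomial of degree less than $k$ on each piece, such that $\int_A|f-\tilde f|\le C|A|^{1/2}\ell^\sigma|f|_\sigma$.*

*Proof.* Put $\|\psi\|_*^2=\sum_{A'}\ell\sup_{A'}\psi^2$, where the sum is over the pieces and suprema are essential. Write $f=\sum_{j\ge0}f_j$, where $f_0$ contains the frequencies $\ell|t|\le1$ and, for $j\ge1$, $f_j$ contains the frequencies $2^{j-1}<\ell|t|\le2^j$.

On each piece, let $Q$ be the Taylor polynomial of $f_0$ of degree $k-1$ at the left endpoint. Then
$$
\|f_0-Q\|_*\le\ell^k\|f_0^{(k)}\|_2\le\ell^\sigma|f|_\sigma .
$$
For $j\ge1$,
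$$
\|f_j\|_*^2\le\|f_j\|_2^2+2\ell\|f_j\|_2\|f_j'\|_2\le(1+2^{j+1})(2^{1-j}\ell)^{2\sigma}|f|_\sigma^2 .
$$
Since $\sigma\ge3/4$, summing the square roots gives $\|f-Q\|_*\le C\ell^\sigma|f|_\sigma$. On each piece $A'$, take $\tilde f=Q+\sup_{A'}|f-Q|$. This function is nonnegative, and $\int_A|f-\tilde f|\le2|A|^{1/2}\|f-Q\|_*$. ∎

### Proof of Proposition 1

Let $f(u)$, $s(u,\cdot)$ and $B(u)$ be the mean, bridge and energy of the weight $c(u,\cdot)$. Then $f$ is the density of $U$, and $\Delta(u,v)=\int_0^us(t,v)\,dt$. By (A1),
$$
J:=\int_0^NB(u)\,du=\iint(\partial_u\Delta)^2c=\iint(\partial_u\Delta)^2f .
$$
Apply Lemma A2 to $\Delta(\cdot,v)$ on each unit interval, first with weight $c(\cdot,v)$ and then with weight $f$. This gives
$$
J\le Ck^8\min(d,r). \tag{A2}
$$

Fix $u$. For a function $a$ of $v$, put $\|a\|_c^2=\int a^2(v)c(u,v)\,dv$ and $\|a\|_f^2=f(u)\int a^2$. Let $A=\{t\in[0,u]:f(t)\ge f(u)\}$ and $A'=[0,u]\setminus A$. Write
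$$
\Delta(u,\cdot)=a_1+a_2,\qquad a_1=\int_As(t,\cdot)\,dt,\qquad a_2=\int_{A'}s(t,\cdot)\,dt .
$$

For $t\in A$ we have $\|s(t,\cdot)\|_f^2\le B(t)$. Lemma A1 with $\lambda=1$ then gives $\|s(t,\cdot)\|_c^2\le B(u)+13B(t)$. By the Cauchy–Schwarz inequality,
$$
\max(\|a_1\|_c^2,\|a_1\|_f^2)\le N^2B(u)+13NJ .
$$

The function $a_2$ is the bridge of the weight $\int_{A'}c(t,\cdot)\,dt$. This weight has mean at most $Nf(u)$, so its energy is at most $N\|a_2\|_f^2$. Lemma A1 with $\lambda=24N$ gives
$$
\big|\,\|a_2\|_c^2-\|a_2\|_f^2\,\big|\le576N^2B(u)+\|a_2\|_f^2/2 .
$$

The last two displays and the triangle inequality imply
$$
\|\Delta(u,\cdot)\|_f^2\le C\{\|\Delta(u,\cdot)\|_c^2+N^2B(u)+NJ\},
$$
and the same with the subscripts $c$ and $f$ interchanged. Integration over $u$ yields $r\le C(d+N^2J)$ and $d\le C(r+N^2J)$. Now use (A2). ∎

### Proof of Theorem 1

We may take $X=Z$. Fix $\tau\in(0,1/2]$ and define
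$$
L=1+\lceil\kappa\log_2(2/\tau)\rceil,\qquad T=\{8\log(2/\tau)\}^{1/2},
$$
$$
\nu=\big\lceil L^6(2T\kappa m^{1/2})^5\tau^{-5/(2m-4)}\big\rceil,\qquad M=\lceil L\nu\tau^{-1/2}\rceil .
$$
We shall prove that, for a universal $C_1\ge1$,
$$
R\le C_1m^8\{(L\nu)^2D+\tau\},\qquad D\le C_1m^8\{(L\nu)^2R+\tau\}. \tag{A3}
$$
Since $(L\nu)^2\le\{\kappa m\log(2/\tau)\}^C\tau^{-5/(m-2)}$, taking $\tau=R/(2C_1m^8)$ in the first inequality gives (1). The reverse statement follows in the same way.

*Step 1: reduction to a uniform response.* Fix $h$, and let $V=h^TY$ have distribution function $F$. Put $V^*=F(V-)+\xi\{F(V)-F(V-)\}$, where $\xi$ is uniform on $[0,1]$ and independent of all other variables. Then $V^*$ is uniform.

Across an atom $v$ of $V$, the function $\Delta$ of $(U,V^*)$ interpolates linearly between $a=\Delta(u,v-)$ and $b=\Delta(u,v)$. Its mean square there is $(a^2+ab+b^2)/3$. Hence $d(U,V^*)$ lies between $1/3$ and $1$ times $\{d(U,V)+d(U,-V)\}/2$, and likewise for $r$. The vectors $h$ and $-h$ have the same distribution, and (A3) is preserved by averaging. It therefore suffices to prove (A3) for $E\,d(U,V)$ and $E\,r(U,V)$, where $U=g^TX$ and $V$ is uniform.

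Divide $[0,1]$ into $M$ equal bins. Draw $V^\circ$ uniformly from the bin containing $V$, independently of everything else. The function $\Delta^\circ$ of $(U,V^\circ)$ is the linear interpolant of $\Delta(u,\cdot)$ between bin endpoints, and $\Delta(u,\cdot)$ is 1-Lipschitz. Thus $|\Delta^\circ(u,v')-\Delta(u,v)|\le1/M$ when $v$ and $v'$ share a bin. Replacing $V$ by $V^\circ$ changes $d^{1/2}$ and $r^{1/2}$ by at most $1/M$.

*Step 2: approximation by piecewise polynomials.* For $i\ge0$, let $S_i=\{x:2^i\le1+\|x\|<2^{i+1}\}$. Let $P_{ij}$ be the distribution of $X$ restricted to the event that $X\in S_i$ and $V$ lies in bin $j$. Let $f_{ij}$ be the image of $P_{ij}$ under $x\mapsto g^Tx$. Then
$$
E|\hat f_{ij}(t)|^2=\iint\exp(-t^2\|x-x'\|^2/2)\,dP_{ij}(x)\,dP_{ij}(x').
$$
Put $\sigma=(m-1)/2$. Integrating against $|t|^{m-1}$ and using Condition 1 gives
$$
E\sum_j|f_{ij}|_\sigma^2\le m^{m/2}E\{I(X_1\in S_i)\|X_1-X_2\|^{-m}\}\le(2^{-i}\kappa m^{1/2})^m. \tag{A4}
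$$
In particular, for almost every $g$, each $f_{ij}$ has a density, which we denote by the same symbol. The density of $(U,V^\circ)$ is $c(u,v)=M\sum_if_{ij}(u)$ for $v$ in bin $j$.

For $i<L$, apply Lemma A3 to $f_{ij}$ on $A_i=[-2^iT,2^iT]$, divided into $\nu$ pieces. Extend $\tilde f_{ij}$ by zero, and put $\hat c(u,v)=M\sum_{i<L}\tilde f_{ij}(u)$ for $v$ in bin $j$. Let $\varepsilon=\iint|c-\hat c|$.

Markov's inequality gives $\operatorname{pr}(1+\|X\|\ge2^L)\le\tau$. For $x\in S_i$, the normal tail bound gives $\operatorname{pr}(g^Tx\notin A_i)\le\tau$. Lemma A3, the Cauchy–Schwarz inequality over $j$, and (A4) now yield
$$
E\varepsilon\le2\tau+CLM^{1/2}\nu^{-(m-1)/2}(2T\kappa m^{1/2})^{m/2}\le C\tau. \tag{A5}
$$
The last step uses $M\le2L\nu\tau^{-1/2}$ and
$$
\nu^{(m-2)/2}\ge L^{3/2}(2T\kappa m^{1/2})^{m/2}\tau^{-5/4},
$$
which holds because $m\ge5/2$.

*Step 3: matching cell probabilities.* Fix $g$ and put $\omega=1/(L\nu)$. Cut the real line at the endpoints of all pieces used in Step 2, and at quantiles of $U$ of orders $\omega,2\omega,\ldots,1-\omega$. This produces $N\le3/\omega$ intervals, each of probability at most $\omega$. Map them increasingly onto consecutive unit intervals, affinely for the bounded ones and smoothly for the other two. The values of $d$, $r$ and $\varepsilon$ do not change.

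Call the product of an interval and a bin a cell. On each cell, multiply $\hat c$ by a constant so that its integral equals that of $c$. If $\hat c$ vanishes on the cell, use a constant function instead. The result $\tilde c$ is a density satisfying the assumptions of Proposition 1 with $k\le m$, and $\iint|c-\tilde c|\le2\varepsilon$. Denote its associated quantities by $\tilde\Delta$, $\tilde d$ and $\tilde r$.

We have
$$
\Delta^\circ(u,v)-\tilde\Delta(u,v)=\int_0^u\!\int_0^1(c-\tilde c)(t,w)\{I(w\le v)-v\}\,dw\,dt .
$$
Complete unit intervals in $t$ contribute zero, because the cell probabilities match and both densities are constant in $w$ within bins. Hence, on the $l$th interval, $|\Delta^\circ-\tilde\Delta|$ is at most
$$
\varepsilon_l:=\int_{l-1}^l\!\int_0^1|c-\tilde c|\le2\omega .
$$
Its mean square, under either $\tilde c$ or the product of its margins, is therefore at most $\omega\sum_l\varepsilon_l^2\le4\omega^2\varepsilon$.

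A maximal coupling within cells gives $\tilde U$, in the same unit interval as $U$, such that $(\tilde U,V^\circ)$ has density $\tilde c$ and $\operatorname{pr}(\tilde U\ne U)\le\varepsilon$. The oscillation of $\Delta^\circ(\cdot,v)$ on a unit interval is at most $\omega$. By Minkowski's inequality and Step 1,
$$
\max\big(|d^{1/2}-\tilde d^{1/2}|,\ |r^{1/2}-\tilde r^{1/2}|\big)\le M^{-1}+3\omega\varepsilon^{1/2}\le\omega(\tau^{1/2}+3\varepsilon^{1/2}),
$$
where $d$ and $r$ refer to $(U,V)$.

Proposition 1 bounds each of $\tilde d$ and $\tilde r$ by $Cm^8\omega^{-2}$ times the other. Consequently $r\le Cm^8(\omega^{-2}d+\tau+\varepsilon)$, and the same holds with $d$ and $r$ interchanged. Averaging over $g$ and using (A5) proves (A3). ∎

### Proof of Theorem 2

In this proof, constants may depend on $m$. Let $e$ be a unit vector, and let $W\sim N(0,I_p/p)$ be independent of the pair $(U_0,V_0)$ in Example 1. For small $\varepsilon>0$, put $\theta=\varepsilon^{2/m}$ and $\rho=\varepsilon^{-6}$. Set $Y=V_0$. Using an independent coin, set $X=W$ with probability $1-\varepsilon$, and otherwise set
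$$
X=X^*=\rho(1+U_0)(e+\theta W).
$$

We first check Condition 1 with $Z=X$. Both observations are of the second type with probability $\varepsilon^2$. In that case, (2) applied to $W_2$ bounds the conditional $m$th moment of the ratio by $C\theta^{-m}=C\varepsilon^{-2}$. Otherwise some $X_i$ is of the first type, and the ratio is at most $1+(1+\|X_i\|)/\|X_1-X_2\|$. Applying (2) to the normal vector in the other observation bounds its $m$th moment by $C$, because $\rho\theta\ge1$. Also $E\|X\|^{1/6}\le C$. Thus Condition 1 holds with $\kappa$ independent of $\varepsilon$.

All margins are continuous, so the scalar $h$ has no effect. Given $g$, let $\Delta^*$, $d^*$ and $r^*$ refer to $(g^TX^*,V_0)$. Then $\Delta=\varepsilon\Delta^*$. The sign of $g^TX^*$ is independent of $V_0$, so $\Delta^*(0,v)=0$ and $|\Delta^*(u,v)|\le\operatorname{pr}(|g^TX^*|\le|u|\mid g)$. With $W'$ an independent copy of $W$, it follows that
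$$
\varepsilon^3Er^*\le R\le\varepsilon^2,\qquad D\le\varepsilon^3Ed^*+\varepsilon^2\operatorname{pr}(|g^TX^*|\le|g^TW'|).
$$
By (2), the last probability is at most
$$
\operatorname{pr}(|g^TW'|>\rho^{1/2})+\operatorname{pr}\{|g^T(e+\theta W)|\le\rho^{-1/2}\}\le\rho^{-1}+C\rho^{-1/2}/\theta\le C\varepsilon^2 .
$$

Given $g$, the variable $g^TX^*$ is an affine function of $U_0+\theta(1+U_0)\zeta$, where $\zeta=g^TW/g^Te$ is independent of $(U_0,V_0)$. Put $\gamma=E\{\min(1,4\theta|\zeta|)\mid g\}$. This perturbation of $U_0$ changes the function $\Delta$ of Example 1 by at most $\gamma$, and that function is 1-Lipschitz in $u$. Hence $d^*\le C\gamma$ and $r^*\ge r(U_0,V_0)-C\gamma$.

Since $E|\zeta|^{1/2}<\infty$, we have $E\gamma\le C\theta^{1/2}=C\varepsilon^{1/m}$. For small $\varepsilon$, therefore, $R\ge\varepsilon^3/C$ and $D\le C\varepsilon^{3+1/m}$. ∎

### Proof of Theorem 3

Write $U_i=g^TX_i$ and $V_i=h^TY_i$, and let $\hat\Delta$ be the empirical version of $\Delta$. Then $\hat D=n^{-1}\sum_iE_{g,h}\hat\Delta^2(U_i,V_i)$.

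Fix the data, $g$, $h$ and $i$, and condition a uniform random permutation to send $i$ to $j$. Let $a=\#\{l:U_l\le U_i\}$ and $b=\#\{l:V_l\le V_j\}$. The permuted value of $n\hat\Delta(U_i,V_j)$ is a shifted hypergeometric variable. Its variance is at most $n/4$, and its mean is $(n-a)(n-b)/\{n(n-1)\}\in[0,1]$. The permutation mean of $\hat D$ is thus at most $1/n$. By Markov's inequality, the test rejects whenever $\hat D\ge1/(n\alpha)$.

The average $n^{-1}\sum_iE_{g,h}\Delta^2(U_i,V_i)$ has mean $D$ and variance at most $D/n$. Conditioning on the $i$th observation shows that $E(\hat\Delta-\Delta)^2(U_i,V_i)\le C/n$. Outside an event of probability $C/(nD)$, we therefore have
$$
n^{-1}\sum_iE_{g,h}\Delta^2(U_i,V_i)\ge D/2,\qquad n^{-1}\sum_iE_{g,h}(\hat\Delta-\Delta)^2(U_i,V_i)\le D/8 .
$$
Minkowski's inequality then gives $\hat D\ge D/8$. If $nD\ge8/\alpha$, the Type II error probability is at most $C/(nD)$, so in all cases it is at most $C/(\alpha nD)$. Apply Theorem 1. ∎

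### Proof of Theorem 4

In this proof, constants may depend on $K$. Put $k=8K$, $U=g^TX$ and $V=h^TY$. For scalar variables, $\operatorname{dcov}^2=4\iint\Delta^2\,du\,dv$. Since $E|g^Tx|=(2/\pi)^{1/2}\|x\|$,
$$
\operatorname{dcov}^2(X,Y)=2\pi E\|\Delta\|_2^2, \tag{A6}
$$
where the norm is that of $L^2(du\,dv)$.

Let $F$, $F_U$ and $F_V$ be the joint and marginal distribution functions given $(g,h)$. From $\Delta^2\le F_U(1-F_U)F_V(1-F_V)$ we obtain
$$
E\|\Delta\|_2^4\le E\|X\|^2E\|Y\|^2\le4 .
$$
Both coefficients are thus bounded, and we may assume that $\eta$ is smaller than a constant depending on $K$.

*Step 1: a Hermite approximation.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $H_j$ be the monic Hermite polynomials. In the space $L^2\{N(0,I_p)\otimes du\}$, define
$$
\iota_x=I(g^Tx\le u)-\Phi(u),\qquad \chi_x=-\sum_{j=1}^{k-1}\frac{H_j(g^Tx)}{j!}H_{j-1}(u)\phi(u),\qquad \rho_x=\iota_x-\chi_x .
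$$
Define $\iota_y$, $\chi_y$ and $\rho_y$ similarly. The Fourier transform of $\partial_u\rho_x$ is $e^{-t^2/2}\sum_{j\ge k}(\mathrm it)^jH_j(g^Tx)/j!$. Moreover,
$$
\sum_{i,j\ge0}\frac{z^iw^j}{i!\,j!}E\{H_i(g^Tx)H_j(g^Tx')\}
=\exp\Big\{\frac{(\|x\|^2-1)z^2+(\|x'\|^2-1)w^2}{2}+x^Tx'zw\Big\}. \tag{A7}
$$
Write $\delta=\delta(x,x')$. The terms in (A7) with $i,j\ge k$ have total degree at least $2k$. For $\delta\le1/2$, Plancherel's identity gives
$$
|\langle\rho_x,\rho_{x'}\rangle|\le\int t^{-2}e^{-t^2}\sum_{l\ge k}\frac{(\delta t^2)^l}{l!}\,dt\le C\delta^k .
$$
The norms of $\iota_x$ and $\chi_x$ are at most $C(1+\|x\|)^k$. Hence the bound $C\delta^k$ also holds for $\delta>1/2$, and $|\langle\iota_x,\iota_{x'}\rangle|$ and $|\langle\chi_x,\chi_{x'}\rangle|$ are always at most $C(1+\delta)^k$.

Let $\lambda$ be either the joint distribution of $(X,Y)$ or the product of its margins. Use $\iota_x\iota_y-\chi_x\chi_y=\rho_x\iota_y+\chi_x\rho_y$, expand squared norms as double integrals, and apply the Cauchy–Schwarz inequality. The moment assumptions give
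$$
E\Big\|\int(\iota_x\iota_y-\chi_x\chi_y)\,d\lambda\Big\|_2^2+E\Big\|\int\rho_x\,d\lambda\Big\|_2^2+E\Big\|\int\rho_y\,d\lambda\Big\|_2^2\le C\eta^{8K}, \tag{A8}
$$
where the last two norms are in one variable.

Define $\tilde F$, $\tilde F_U$ and $\tilde F_V$ by replacing the indicators in $F$, $F_U$ and $F_V$ with $\Phi+\chi_x$ and $\Phi+\chi_y$. Put $\tilde\Delta=\tilde F-\tilde F_U\tilde F_V$. This function lies in the finite-dimensional space $\mathcal V$ of products of $\phi(u)\phi(v)$ with a polynomial of degree less than $k$ in each variable. By (A8),
$$
E\|\Delta-\tilde\Delta\|_2^2\le C\eta^{8K}. \tag{A9}
$$

*Step 2: uniform control.* Put $a_{ij}=E\{H_i(U)H_j(V)\mid g,h\}$ for $0\le i,j<k$ with $i+j>0$. Formula (A7) and Hölder's inequality give $Ea_{ij}^2\le C\eta$. All $L^s$ norms, $2\le s<\infty$, of a Gaussian polynomial are equivalent, with constants depending only on $s$ and the degree (Janson, 1997, Theorem 5.10). Therefore $Ea_{ij}^{2k}\le C\eta^k$.

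Fix a small constant $\varepsilon_0\le1$. Let $\mathcal G$ be the event that all $|a_{ij}|\le\varepsilon_0$ and that the three norms in (A8), for the joint distribution, are at most $\eta^{2K}$. Then $\operatorname{pr}(\mathcal G^c)\le C(\varepsilon_0)\eta^{4K}$.

On $\mathcal G$, the functions $\tilde F$, $\tilde F_U$ and $\tilde F_V$ are $C$-Lipschitz. They differ from $F$, $F_U$ and $F_V$ by at most $3\eta^{2K}$ in $L^2$ on every unit square or interval. Distribution functions are monotone, so a difference of size $t$ at one point forces a difference of at least $t/2$ on an adjacent square or interval of side $\min(1,t/C)$. All three differences are therefore at most $C\eta^K$ everywhere. Consequently, on $\mathcal G$,
$$
\sup|\Delta-\tilde\Delta|\le C\eta^K,\qquad \sup|F(u,v)-\Phi(u)\Phi(v)|\le C(\varepsilon_0+\eta^K), \tag{A10}
$$
with $C$ independent of $\varepsilon_0$.

*Step 3: comparison.* For $\psi\in\mathcal V$, put $\|\psi\|_\phi^2=\iint\psi^2\phi(u)\phi(v)\,du\,dv$. Integration by parts gives $\int\psi^2\,dF=\iint F\,\partial_u\partial_v(\psi^2)$. By (A10) and equivalence of norms on $\mathcal V$,
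$$
\left|\int\psi^2\,dF-\|\psi\|_\phi^2\right|\le C(\varepsilon_0+\eta^K)\|\psi\|_\phi^2\le\|\psi\|_\phi^2/2
$$
on $\mathcal G$, once $\varepsilon_0$ and $\eta$ are small enough. Also $\|\psi\|_2^2/C\le\|\psi\|_\phi^2\le\|\psi\|_2^2/(2\pi)$. Taking $\psi=\tilde\Delta$, we obtain on $\mathcal G$ that
$$
\|\tilde\Delta\|_2^2/C-C\eta^K\le d(U,V)\le3\|\tilde\Delta\|_2^2/(4\pi)+C\eta^K .
$$
The complement of $\mathcal G$ contributes at most $C\eta^{4K}$ to $D$, and at most $2\operatorname{pr}(\mathcal G^c)^{1/2}\le C\eta^{2K}$ to $E\|\Delta\|_2^2$. Taking expectations and using (A6) and (A9) proves both inequalities. ∎

### Proof of Corollary 2

In the preceding proof, $\iint\tilde\Delta=a_{11}-a_{10}a_{01}=g^T\operatorname{cov}(X,Y)h$. Integration is a bounded linear functional on $\mathcal V$, so (A6) and (A9) also give
$$
\|\operatorname{cov}(X,Y)\|_F^2\le C_K\{\operatorname{dcov}^2(X,Y)+\eta^K\}, \tag{A11}
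$$
where $\|\cdot\|_F$ is the Frobenius norm.

Centre and scale the vectors so that $E\|X\|^2=E\|Y\|^2=1$. The Marcinkiewicz–Zygmund inequality shows that Theorem 4 applies, with $2K+2$ in place of $K$, for some $\eta\le C'p^{-1/2}$. We may assume that $p$ is large, since otherwise the claim follows by increasing $C'$.

Apply (A11) and Theorem 4 to the pair $(X,X)$. Because $\|\operatorname{var}(X)\|_F^2\ge1/p$, the quantities $\operatorname{dcov}^2(X,X)$ and $\operatorname{Pcov}^2(X,X)$ are within a constant factor of each other, and both are at least $1/(C'p)$. The same holds for $Y$. The denominators $\operatorname{Pcov}(X,X)\operatorname{Pcov}(Y,Y)$ and $\operatorname{dcov}(X,X)\operatorname{dcov}(Y,Y)$ of the squared correlations are thus comparable and at least $1/(C'p)$. Divide the inequalities of Theorem 4 for $(X,Y)$ by these denominators. ∎

## REFERENCES

BERGSMA, W. & DASSIOS, A. (2026). Bergsma–Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds. *arXiv:* 2609.06529.

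BLUM, J. R., KIEFER, J. & ROSENBLATT, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32**, 485–98.

BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–52.

DIACONIS, P. & FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

GAO, L., FAN, Y., LV, J. & SHAO, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* **49**, 1999–2020.

GRÜNEWALD, S. & HUANG, L. (2026). Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. *arXiv:* 2608.30331.

HOEFFDING, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* **19**, 546–57.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

KAUFMAN, R. (1968). On Hausdorff dimension of projections. *Mathematika* **15**, 153–5.

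KIM, I., BALAKRISHNAN, S. & WASSERMAN, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* **48**, 3417–41.

KLARTAG, B. & LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**, 1147–68.

MASTROIANNI, G. & TOTIK, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* **16**, 37–71.

PERES, Y. & SCHLAG, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102**, 193–251.

SHI, H., HALLIN, M., DRTON, M. & HAN, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. *Ann. Statist.* **50**, 1933–59.

SZÉKELY, G. J., RIZZO, M. L. & BAKIROV, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–94.

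XU, K. & ZHU, L. (2022). Power analysis of projection-pursuit independence tests. *Statist. Sinica* **32**, 417–33.

YAN, J. & ZHANG, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* **110**, 411–30.

YANAGIMOTO, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* **22**, 57–63.

ZHANG, Y. & ZHU, L. (2024). Projective independence tests in high dimensions: the curses and the cures. *Biometrika* **111**, 1013–27.

ZHU, C., ZHANG, X., YAO, S. & SHAO, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* **48**, 3366–94.

ZHU, L., XU, K., LI, R. & ZHONG, W. (2017). Projection correlation between two random vectors. *Biometrika* **104**, 829–43.
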